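\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{Structured Dictionaries Can Be Learned from Almost as Few Samples as When the Coefficients Are Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to recover an $n\times n$ orthogonal dictionary that belongs to a known semialgebraic family. The coefficients have Bernoulli supports of fixed density and independent, continuously distributed nonzero values. To each family we attach an integer $r$ which is, to within one, the number of known Gaussian input--output pairs needed to identify its members. We prove that $O(r+\log n)$ samples with \emph{unknown} sparse coefficients suffice for exact recovery up to signed permutation, and that fewer than $r$ do not. The logarithm cannot be removed in general. As consequences, products of $g$ Givens rotations need $\Theta(\sqrt g)$ samples for $\log^2 n\le g\le\binom n2$, and eigenbases of unknown bounded-degree weighted graphs with simple spectrum need $\Theta(\log n)$. The result extends to families of invertible dictionaries that are closed under column scaling. Our estimator uses exhaustive search, so these are results on sample complexity and not on running time.
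\end{abstract}

\section{Introduction}

In structured orthogonal dictionary learning we observe $Y=VX\in\R^{n\times p}$, where $X$ is sparse and $V$ lies in a prescribed family $\cV$ of orthogonal matrices, and we wish to find both factors. Common choices of $\cV$ are products of Householder reflections \cite{rusuH}, products of Givens rotations \cite{rusuG}, and Fourier bases of graphs \cite{sardellitti,subbareddy}. Structure makes $V$ cheap to store and apply. It should also make $V$ learnable from far fewer than $n$ samples.

Dash and Siripuram \cite{dash} confirmed this for one Householder reflection. They showed that $O(\log n)$ samples give approximate recovery when the coefficients have nonzero mean and the entries of the Householder vector have a large sum. They also pointed out that the fast transforms of \cite{rusuH,rusuG} come without sample complexity results.

Three observations motivate the present work.
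\begin{enumerate}
\item The method of \cite{dash} averages the columns of $Y$ to estimate $V\mathbf 1$. In effect, it turns unlabelled samples into one matrix--vector product with a known input, and one such product determines a reflection that moves the input.
\item Richer families need many such products, but the mean supplies only one.
\item The number of parameters does not determine the number of samples. A reflection has $n-1$ parameters. A rotation of $\sqrt n$ coordinates has fewer, yet it cannot be found from fewer than $\sqrt n-1$ samples even if $X$ is known.
\end{enumerate}

We show that the principle in the first observation holds for every semialgebraic family. Under a Bernoulli model of fixed density with continuous nonzero values, not knowing $X$ costs at most a constant factor and an additive $O(\log n)$ in the number of samples. No incoherence is assumed, and the dictionary need not be generic or close to the identity. The sample complexity of a family thus reduces to a rank computation on its tangent spaces. We carry out this computation for all three families above.

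\section{Problem formulation and result summary}

Let $n\ge2$, and let $\cV\subseteq O(n)$ be a known nonempty \emph{semialgebraic} set, that is, a finite union of sets defined by polynomial equations and inequalities. Discrete unknowns, such as the positions of rotations or the edges of a graph, are allowed. We observe $Y=VX$ for an unknown $V\in\cV$, where
\begin{equation}\label{eq:model}
X_{ij}=\xi_{ij}Z_{ij},\qquad \xi_{ij}\sim\mathrm{Bernoulli}(\theta),\qquad 0<\theta<1.
\end{equation}
All variables are independent, and the law of each $Z_{ij}$ has no atoms. This includes the Bernoulli--uniform model of \cite{dash} and the Bernoulli--Gaussian model. An estimator is a Borel map, and it \emph{recovers} $V$ if it returns $V\Pi$ for a signed permutation matrix $\Pi$. Let $p^*(\cV)$ be the least $p$ for which some estimator recovers each $V\in\cV$ with probability at least $2/3$.

We write $[n]=\{1,\dots,n\}$, and $\R^C$ for the vectors supported in $C\subseteq[n]$. Subscripts by sets denote restrictions, and $\|X\|_0$ counts nonzero entries. The letter $C_0$ denotes a sufficiently large absolute constant.

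For a linear space $\cT$ of $n\times n$ matrices, put
\[
\sep(\cT)=\min\{s\ge 0:\ A\mapsto AG\text{ is injective on }\cT\text{ for some }G\in\R^{n\times s}\}.
\]
If one $G$ works, then almost every $G$ of that size works \cite{otto}, since some minor is a nonzero polynomial in $G$. Multiplying $\cT$ on either side by an invertible matrix does not change $\sep(\cT)$.

A \emph{piece} is a nonempty semialgebraic $C^1$ submanifold $\cM$ of matrix space, with tangent spaces $T_V\cM$. The \emph{probing number} of $\cV$ is
\[
r(\cV)=\max_{\text{pieces }\cM\subseteq\cV}\ \min_{V\in\cM}\ \sep(T_V\cM).
\]

We ask the following questions.
\begin{enumerate}
\item How large is $p^*(\cV)$, compared with the number of samples needed when $X$ is known?
\item Does recovery from so few samples survive small noise?
\item What is $p^*(\cV)$ for the families used in practice?
\end{enumerate}
Section~\ref{sec:orth} proves that, for fixed $\theta$,
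\[
r(\cV)\ \le\ p^*(\cV)\ \le\ O\big(r(\cV)+\log n\big).
\]
It also shows that, for coefficients with bounded densities, the error is linear in the noise level as that level tends to zero. Section~\ref{sec:inv} treats invertible dictionaries, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:proofs} contains the proofs.

\section{Prior work}

For unstructured square dictionaries, Spielman, Wang and Wright \cite{sww} proved that the sparse factorization is unique with $O(n\log n)$ samples in a Bernoulli--subgaussian model. Their algorithm for very sparse coefficients was later analysed at that sample size \cite{adamczak,blasiok}. Gribonval et al.\ \cite{gribonval} treat general structured classes. Their bounds concern uniform convergence of the training objective, and they require $p$ to exceed the covering dimension of the class.

The recovery results we know for structured dictionaries concern individual families. These include Kronecker products \cite{shakeri}, blind gain calibration and multichannel deconvolution \cite{llb}, and a single reflection \cite{dash,dash2}. The two-sample result of \cite{dash2} assumes binary coefficients. For a product of a few reflections, $Y$ is a sparse matrix plus a low-rank matrix, a problem studied under incoherence assumptions in \cite{candes}. The paper \cite{llb} gives an abstract criterion for identifiability in bilinear problems, but no sample bound for general families. We know of no earlier recovery guarantee with $p\ll n$ for general Givens products or for Fourier bases of unknown sparse graphs.

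Recovery of a structured matrix from products with \emph{known} vectors is studied in \cite{halikias,otto,amsel}. In particular, \cite{amsel} approximates a matrix from a $d$-dimensional linear family using about $\sqrt d$ adaptive two-sided queries. Our theorem connects this literature to dictionary learning, where the inputs are neither chosen nor observed.

Several of our tools are borrowed. Lemma~\ref{lem:pencil} goes back to Flanders \cite{flanders}. The counting argument in the second batch of Section~\ref{sec:rigid} is the sampling lemma of Karger, Klein and Tarjan \cite{kkt}, applied to a linear matroid, and the matrix built there is a Reed--Solomon encoding \cite{rs}. Testing local uniqueness through a generic Jacobian is standard in rigidity theory and matrix completion \cite{singer}. Our final comparison of sparsity levels is in the spirit of the uniqueness proof in \cite{sww}.

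\section{Recovery for the structured orthogonal dictionary}\label{sec:orth}

\begin{theorem}[Structured recovery]\label{thm:main}
Let $\cV\subseteq O(n)$ be semialgebraic, let $r=r(\cV)$, and let $0<\delta<1$.
\begin{enumerate}
\item Suppose that $X$ follows \eqref{eq:model} and
\begin{equation}\label{eq:p}
p\ \ge\ C_0\,\frac{r+\log(n/\delta)}{\theta(1-\theta)^2}.
\end{equation}
Then, for every $V\in\cV$, Algorithm~\ref{alg} with $\tau=0$ recovers $V$, and hence $X$, with probability at least $1-\delta$.
\item Suppose that $p<r$ and that $X$ has any fixed distribution. Then every estimator, even one that is given $X$, has success probability zero for some $V\in\cV$.
\item If $G\in\R^{n\times(r+1)}$ is standard Gaussian, there is an estimator that finds each $V\in\cV$ from $(G,VG)$ almost surely.
\end{enumerate}
\end{theorem}

By parts 2 and 3, the number of known Gaussian inputs that are needed is $r$ or $r+1$. By parts 1 and 2, $p^*(\cV)=\Theta(r)$ whenever $\theta$ is fixed and $r\ge\log n$. The bound does not depend on the degrees of the polynomials defining $\cV$, or on the number of its components. We do not claim that the dependence on $\theta$ is optimal.

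The algorithm uses a finite partition of $\cV$ into pieces all of whose tangent spaces satisfy $\sep\le r$. Such a partition exists by Lemma~\ref{lem:strat}. The algorithm does not need to know $\theta$ or the laws of the $Z_{ij}$.

\begin{algorithm}[H]
\caption{Finding $V$ and $X$ for $Y=VX$}\label{alg}
\textbf{Input:} $Y$, the pieces of $\cV$, a threshold $\tau\ge0$\\
\textbf{Output:} $\hat V,\hat X$
\begin{algorithmic}[1]
\State Split the columns of $Y$ into halves $Y_1,Y_2$, and set $\cL=\emptyset$
\For{each piece $\cM$ and each set $\Omega$ of positions of $Y_1$}
\State Add to $\cL$ the isolated points of $\{W\in\cM:(W^\T Y_1)_\Omega=0\}$
\EndFor
\State Choose $\hat V\in\cL$ so that $\hat V^\T Y_2$ has the fewest entries of modulus greater than $\tau$
\State Set $\hat X=\hat V^\T Y$
\end{algorithmic}
\end{algorithm}

The list $\cL$ is finite. Ties are broken lexicographically, and the output is the identity if $\cL$ is empty.

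\medskip
\noindent\textbf{Remark.} Simply taking the sparsest factorization does not work. Let $\cV$ consist of the identity and all reflections, let $V=I$, and let $p<n$. Every reflection whose vector is orthogonal to the columns of $Y$ then explains the data equally well. This is why the algorithm keeps only isolated solutions and tests them on fresh columns.
\medskip

The main step is the following linear statement. It says that no infinitesimal change of the dictionary within the family preserves the zeros of $X$.

\begin{theorem}[Rigidity of a random zero pattern]\label{thm:rigid}
Let $\cT$ be a linear space of $n\times n$ matrices with $\sep(\cT)\le r$. Suppose that all its members are skew-symmetric, or that all its members satisfy $A\mathbf 1=0$. Under \eqref{eq:model} and \eqref{eq:p}, with probability at least $1-\delta$, no nonzero $A\in\cT$ satisfies $\supp(AX)\subseteq\supp(X)$.
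\end{theorem}

Some structural hypothesis is needed, and a zero diagonal is not enough. The matrices $\mathbf 1u^\T-\operatorname{diag}(u)$ form a space with $\sep=1$, but they preserve the zeros of $X$ whenever $u^\T X=0$.

The same number of samples gives stability under small noise.

\begin{theorem}[Small noise]\label{thm:noise}
In the setting of Theorem~\ref{thm:main}, part 1, suppose that the $Z_{ij}$ have bounded densities. Let $Y=VX+\sigma N$, where $\sigma\ge0$ and $N$ is a random matrix independent of $X$. There are $\kappa,\tau_0>0$, depending on $\cV,V,p,\delta$ and the laws of $X$ and $N$ but not on $\sigma$, such that whenever $\kappa\sigma\le\tau\le\tau_0$ and $\tau>0$, Algorithm~\ref{alg} satisfies
\[
\mathbb P\Big(\min_\Pi\|\hat V-V\Pi\|_F\le\kappa\tau\Big)\ge1-2\delta .
\]
\end{theorem}

The choice $\tau=\kappa\sigma$ gives error $O(\sigma)$ as $\sigma\to0$. We give no quantitative bound on $\kappa$ or $\tau_0$.

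\section{Recovery for the general invertible dictionary}\label{sec:inv}

Without orthogonality, the scale of each column of $V$ is a further ambiguity. Once the family includes this ambiguity, the same result holds.

\begin{theorem}\label{thm:inv}
Let $\cV\subseteq GL(n)$ be semialgebraic and closed under multiplying columns by nonzero scalars, and let $r=r(\cV)$. Under \eqref{eq:model} and \eqref{eq:p}, there is an estimator that finds each $V\in\cV$, up to permutation and scaling of columns, with probability at least $1-\delta$. If $p<r-1$, every estimator has success probability zero for some $V\in\cV$.
\end{theorem}

\section{Examples}\label{sec:ex}

\begin{corollary}\label{cor}
Assume \eqref{eq:model} with $\theta$ fixed and $n$ large. Implied constants depend only on $\theta$.
\begin{enumerate}
\item[(a)] \emph{Parameters.} If $\cV\subseteq O(n)$ is semialgebraic of dimension $d$, then $r(\cV)\le\sqrt{2d}$ and $p^*=O(\sqrt d+\log n)$.
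\item[(b)] \emph{Givens rotations.} For products of at most $g$ rotations with unknown positions and angles, $p^*=\Theta(\sqrt g)$ whenever $\log^2n\le g\le\binom n2$.
\item[(c)] \emph{Householder reflections.} For products of at most $m\le n-1$ reflections, $r=m$, and so $m\le p^*=O(m+\log n)$.
\item[(d)] \emph{Parallel rotations.} For rotations of $\lfloor n/2\rfloor$ fixed disjoint pairs of coordinates, $r=1$ and $p^*=\Theta(\log n)$.
\item[(e)] \emph{Graph Fourier bases.} Let $1\le\Delta\le n-1$. Let $\cV$ consist of the orthonormal eigenbases of all symmetric matrices with simple eigenvalues and at most $\Delta$ nonzero off-diagonal entries per row. Then
\[
p^*=\Omega(\Delta+\log n)\qquad\text{and}\qquad p^*=O(\Delta\log(2\Delta)+\log n).
\]
\item[(f)] \emph{Butterflies.} Let $n=2^\ell$. Let $V$ be a product of $\ell$ layers, where layer $a$ rotates each pair of indices differing only in bit $a$ by its own angle. For almost every choice of angles, $O(\log n)$ samples suffice for recovery with probability $2/3$. This order is necessary.
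\end{enumerate}
\end{corollary}

Part (a) covers all fast orthogonal transforms at once. The orthogonal matrices computed by linear circuits of size $O(n\log n)$ form a semialgebraic family of dimension $O(n\log n)$. They can therefore be learned from $O(\sqrt{n\log n})$ samples without knowing the circuit, and part (b) shows that this is optimal.

Part (d) shows that the additive logarithm in Theorem~\ref{thm:main} is needed. The upper bound in part (e) covers weighted adjacency and Laplacian matrices with simple spectrum, with both the graph and the weights unknown.

\section{Proofs and other details}\label{sec:proofs}

\subsection{Three lemmas on spaces of matrices}

For a linear space $\cK$ of $n\times n$ matrices and sets $R,C\subseteq[n]$, define
\[
f_\cK(R,C)=\max_{x\in\R^C}\dim\{(Ax)_R:A\in\cK\},\qquad h(\cK)=f_\cK([n],[n]).
\]
The function $f$ is monotone in $\cK$, $R$ and $C$, and it is subadditive in each of $R$ and $C$. The maximum is attained outside a proper algebraic subset of $\R^C$. Hence one vector can attain finitely many such maxima simultaneously.

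\begin{lemma}[Flanders]\label{lem:pencil}
If the linear map $\Phi_0$ has maximal rank among the maps $\Phi_0+s\Phi_1$, $s\in\R$, then $\Phi_1(\ker\Phi_0)\subseteq\operatorname{im}\Phi_0$. In particular, if $v$ attains $h(\cK)$, then every $A\in\cK$ with $Av=0$ has its range in $\cK v$.
\end{lemma}

\begin{proof}
Let $\Phi_0a_1,\dots,\Phi_0a_k$ be a basis of the image. Suppose that $\Phi_0a=0$ and that $\Phi_1a$ lies outside the image. For small $s\ne0$, the images of $a_1,\dots,a_k,a/s$ under $\Phi_0+s\Phi_1$ are independent, which contradicts maximality. For the last claim, take $\Phi_0(A)=Av$ and $\Phi_1(A)=Ax$ with $x$ arbitrary.
\end{proof}

\begin{lemma}[Covering]\label{lem:cover}
If each element of $C$ lies in at least $t\ge1$ of the sets $C_1,\dots,C_q\subseteq C$, then
\[
\sum_{j=1}^q f_\cK(R,C_j)\ge t\,f_\cK(R,C).
\]
\end{lemma}

\begin{proof}
Let $\Phi(x)$ be the matrix of the map $A\mapsto(Ax)_R$ on $\cK$. It is linear in $x$. Let $v\in\R^C$ attain $f_\cK(R,C)$, and fix distinct positive reals $z_1,\dots,z_q$. Solving one Vandermonde system for each coordinate gives vectors $x_j\in\R^{C_j}$ such that
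\[
\sum_jz_j^sx_j=0\quad(0\le s<t-1),\qquad\sum_jz_j^{t-1}x_j=v .
\]
Form the block matrix whose $(a,b)$ block is $\sum_jz_j^{a+b}\Phi(x_j)$, for $0\le a,b<t$. It is a sum over $j$ of Kronecker products of a rank-one matrix with $\Phi(x_j)$. So its rank is at most $\sum_jf_\cK(R,C_j)$. Its blocks vanish when $a+b<t-1$ and equal $\Phi(v)$ when $a+b=t-1$. So its rank is at least $t\rank\Phi(v)$.
\end{proof}

A sparse sample constrains only rows outside its own support. The next lemma shows that using disjoint sets of rows and columns loses only a constant factor.

\begin{lemma}[Cut]\label{lem:cut}
Suppose that all members of $\cK$ are skew-symmetric, or that all satisfy $A\mathbf 1=0$. Then there is $P\subseteq[n]$ with $f_\cK(P,P^c)=|P|\ge h(\cK)/7$.
\end{lemma}

\begin{proof}
Let $k$ be the maximum of $f_\cK(R,C)$ over disjoint $R$ and $C$. Choosing $k$ independent rows gives a set $P$ with $f_\cK(P,P^c)=|P|=k$. We must show that $h(\cK)\le7k$.

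Some $k\times k$ minor of $A\mapsto(Ax)_P$ is a nonzero form of degree $k$ in $x\in\R^{P^c}$. Each of its monomials involves at most $k$ variables. So there are $C\subseteq P^c$ with $|C|\le k$ and $x\in\R^C$ such that $A\mapsto(Ax)_P$ is onto. Its kernel $\cK_0$ has codimension $k$ in $\cK$. Put $E=P\cup C$ and $F=[n]\setminus E$.

Let $i\in F$. By maximality of $k$, there is a vector $c_i$ with $(Ax)_i=c_i^\T(Ax)_P$ for all $A\in\cK$. For $l\in F\setminus\{i\}$, the sets $P\cup\{i\}$ and $C\cup\{l\}$ are disjoint. Hence the maps $A\mapsto(A(x+se_l))_{P\cup\{i\}}$ have rank at most $k$, with equality at $s=0$. Lemma~\ref{lem:pencil} gives $A_{il}=c_i^\T A_{P,l}$ for $A\in\cK_0$. If $\Gamma$ is the matrix with rows $c_i^\T$, this says
\begin{equation}\label{eq:cut}
A_{F,F}=\Gamma A_{P,F}+D(A)\qquad(A\in\cK_0),
\end{equation}
where $D(A)$ is diagonal and depends linearly on $A$.

We claim that the space $D(\cK_0)$ has dimension at most $2k$. In the skew-symmetric case,
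\[
2D(A)=-\Gamma A_{P,F}-(\Gamma A_{P,F})^\T
\]
has rank at most $2k$. A generic member of $D(\cK_0)$ is nonzero at every position where some member is, so there are at most $2k$ such positions. In the other case,
\[
D(A)\mathbf 1=-A_{F,E}\mathbf 1-\Gamma A_{P,F}\mathbf 1 .
\]
The first term ranges over a space of dimension at most $f_\cK(F,E)\le k$, and the second lies in the range of $\Gamma$. This proves the claim.

Now \eqref{eq:cut} gives $f_{\cK_0}(F,F)\le3k$, so $f_\cK(F,F)\le4k$. Therefore
\[
h(\cK)\le|E|+f_\cK(F,E)+f_\cK(F,F)\le2k+k+4k.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{sec:rigid}

Let $S=\{(i,j):\xi_{ij}=1\}$, which is almost surely the support of $X$, and let $S_j\subseteq[n]$ be its $j$th column. It suffices to construct, with probability $1-\delta$ over $S$, \emph{one} matrix $X^\circ$ supported in $S$ for which $A\mapsto(AX^\circ)_{S^c}$ is injective on $\cT$. Some maximal minor of this map is then a nonzero polynomial in the entries on $S$. Such a polynomial is almost surely nonzero at independent variables without atoms.

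We use three disjoint batches of $q=\lfloor p/3\rfloor$ columns, and index the columns of each batch by $1,\dots,q$. We may assume $r\ge1$. By \eqref{eq:p},
\begin{equation}\label{eq:q}
\theta(1-\theta)^2q\ \ge\ 448\big(r+2\log n+\log(8/\delta)\big).
\end{equation}
Let $\mathcal E$ be the event that every row of $S$ has at least $t=\lceil\theta q/2\rceil$ elements in each of the first two batches. Chernoff's bound gives $\mathbb P(\mathcal E^c)\le2ne^{-\theta q/8}\le\delta/4$.

Fix $G\in\R^{n\times r}$ such that $A\mapsto AG$ is injective on $\cT$. For nonempty $J\subseteq[n]$, let
\[
\cT_J=\{A\in\cT:\text{the rows of }AG\text{ outside }J\text{ vanish}\}.
\]
Then $\dim\cT_J\le r|J|$.

The first batch will cut each $\cT_J$ down to a space whose value of $h$ is small compared with $|J|$. The second will encode $G$ in such a way that any surviving matrix has many nonzero outputs, which a small range does not allow. Together they leave a space with $\sep\le1$, and the third batch removes it.

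\paragraph{First batch.}
Put $\cK_J^0=\cT_J$. Given $S_1,\dots,S_j$, choose $x_j\in\R^{S_j}$ attaining $d_j=f_{\cK_J^{j-1}}(S_j^c,S_j)$ simultaneously for all $J$, and set
\[
\cK_J^j=\{A\in\cK_J^{j-1}:(Ax_j)_{S_j^c}=0\},\qquad\cK_J=\cK_J^q .
\]
The dimension drops by $d_j$ at step $j$, so $\sum_jd_j\le r|J|$.

Fix $J$ and a set $P$ of size $k=\lceil(1-\theta)|J|/112\rceil\le|J|$. Condition on all the sets $S_j\setminus P$, and reveal the sets $S_j\cap P$ in order. The number
\[
a_j=f_{\cK_J^{j-1}}(P,S_j\setminus P)
\]
is known before step $j$. So is a set $P_j\subseteq P$ of $a_j$ rows that are independent at a maximizing vector. By monotonicity,
\begin{equation}\label{eq:bin}
d_j\ge|P_j\setminus S_j|,
\end{equation}
and the right side is conditionally $\mathrm{Binomial}(a_j,1-\theta)$. The conditional expectation of $e^{-d_j}$ is therefore at most
\[
\big(\theta+(1-\theta)/e\big)^{a_j}\le e^{-(1-\theta)a_j/2}.
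\]
It follows that $\E\exp\sum_j\big((1-\theta)a_j/2-d_j\big)\le1$.

Suppose that $\mathcal E$ holds and $f_{\cK_J}(P,P^c)=k$. Since $\cK_J\subseteq\cK_J^{j-1}$, Lemma~\ref{lem:cover} gives
\[
\sum_ja_j\ge\sum_jf_{\cK_J}(P,S_j\setminus P)\ge\theta qk/2 .
\]
By Markov's inequality, this has probability at most
\[
\exp\big(r|J|-\theta(1-\theta)qk/4\big)\le\exp\Big(|J|\big(r-\theta(1-\theta)^2q/448\big)\Big).
\]
There are at most $n^{2s}$ pairs $(J,P)$ with $|J|=s$. By \eqref{eq:q}, the total probability is at most $\sum_{s\ge1}(\delta/8)^s\le\delta/4$.

If $h(\cK_J)>(1-\theta)|J|/16$, then Lemma~\ref{lem:cut} gives a set of at least $k$ rows, and any $k$ of them form a set $P$ with $f_{\cK_J}(P,P^c)=k$. Hence, outside the exceptional events,
\begin{equation}\label{eq:small}
h(\cK_J)\le(1-\theta)|J|/16\qquad\text{for all nonempty }J.
\end{equation}
Choose a vector $v$ attaining every $h(\cK_J)$, and put $U_J=\cK_Jv$. These objects depend only on the first batch. By Lemma~\ref{lem:pencil},
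\begin{equation}\label{eq:range}
A\in\cK_J\text{ and }Av=0\quad\Longrightarrow\quad\operatorname{range}(A)\subseteq U_J .
\end{equation}

\paragraph{Second batch.}
Condition on a first batch satisfying \eqref{eq:small}. Let $\eta_j(J)$ be the number of coordinates at which some vector of $U_J\cap\R^{S_j}$ is nonzero. We first show that these numbers are small in total.

Reveal $S_j$ one coordinate at a time. Keep track of the subspace of vectors in $U_J$ that vanish at the coordinates found so far to lie outside $S_j$. Call the next coordinate \emph{active} if it does not vanish identically on the current subspace. Let $\alpha$ and $\beta$ count the active coordinates inside and outside $S_j$, respectively.

Every coordinate counted by $\eta_j(J)$ is active and lies in $S_j$, so $\eta_j(J)\le\alpha$. Every active coordinate outside $S_j$ lowers the dimension, so $\beta\le\dim U_J$. Put $e^\lambda=2/(1+\theta)$, and note that $\lambda\ge(1-\theta)/2$. Because
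\[
\theta e^\lambda+\frac{1-\theta}{1+\theta}=1,
\]
the running value of $e^{\lambda\alpha}(1+\theta)^{-\beta}$ is a martingale with mean one. Thus $\E e^{\lambda\eta_j(J)}\le e^{\theta\dim U_J}$. Independence of the columns and \eqref{eq:small} give
\[
\mathbb P\Big(\sum_j\eta_j(J)\ge\frac{\theta q|J|}4\Big)
\le\exp\Big(\theta q\dim U_J-\frac{\theta(1-\theta)q|J|}8\Big)
\le e^{-\theta(1-\theta)q|J|/16}.
\]
By a union bound and \eqref{eq:q}, except with probability $\delta/4$,
\begin{equation}\label{eq:few}
\sum_j\eta_j(J)<\theta q|J|/4\qquad\text{for all nonempty }J.
\end{equation}

We now choose the values in this batch. Fix distinct reals $z_1,\dots,z_q,w_1,\dots,w_r$. On $\mathcal E$, each row has at most $q-t$ prescribed zeros. So for each $i$ there is a polynomial $\phi_i$ of degree less than $q-t+r$ such that
\[
\phi_i(z_j)=0\quad\text{whenever }i\notin S_j,\qquad\phi_i(w_b)=G_{ib}\quad(1\le b\le r).
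\]
Let the $j$th column of this batch be $x_j=(\phi_i(z_j))_{i\le n}$. For $A\in\cT$, put $\psi_i=\sum_lA_{il}\phi_l$. Then
\[
(Ax_j)_i=\psi_i(z_j),\qquad(AG)_{ib}=\psi_i(w_b).
\]
If $\psi_i\ne0$, it is nonzero at no fewer than $t-r+1$ of the points $z_j$. By \eqref{eq:q}, $t-r+1>\theta q/4$.

Let $\cK$ be the space of all $A\in\cT$ with $(Ax_j)_{S_j^c}=0$ for every column of the first two batches. We claim that $A\mapsto Av$ is injective on $\cK$.

Suppose that $0\ne A\in\cK$ and $Av=0$, and let $J=\{i:\psi_i\ne0\}$. This set is nonempty because $AG\ne0$. The rows of $AG$ outside $J$ vanish, so $A\in\cK_J$. By \eqref{eq:range}, $Ax_j\in U_J\cap\R^{S_j}$ for each column of the second batch. These $q$ vectors therefore have at most $\sum_j\eta_j(J)$ nonzero entries in total. But each row in $J$ contributes more than $\theta q/4$ nonzero entries. This contradicts \eqref{eq:few} and proves the claim.

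\paragraph{Third batch.}
Condition on the first two batches. By the claim, $\dim\cK\le n$, and $h(\cK')=\dim\cK'$ for every subspace $\cK'\subseteq\cK$. As in the first batch, choose each new column to lower the dimension of the current space $\cK'$ as much as possible.

Let $P$ be given by Lemma~\ref{lem:cut} for $\cK'$. Apply Lemma~\ref{lem:cover} to a growing number of independent copies of $S_j\setminus P$. The law of large numbers gives
\[
\E f_{\cK'}(P,S_j\setminus P)\ge\theta|P| .
\]
The argument for \eqref{eq:bin} then shows that the expected drop in dimension is at least $\theta(1-\theta)\dim\cK'/7$. After $q$ columns, the expected dimension is at most $ne^{-\theta(1-\theta)q/7}\le\delta/4$. So the final space is zero except with probability $\delta/4$.

The four exceptional events have total probability at most $\delta$. Outside them, the chosen columns, padded with zero columns if necessary, form the required $X^\circ$.\qed

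\subsection{Proof of Theorem~\ref{thm:main}}

We use the following standard facts about semialgebraic sets \cite{vdd}.
\begin{itemize}
\item Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item A semialgebraic set splits into finitely many pieces. These can be chosen to respect finitely many given semialgebraic subsets, and so that a given semialgebraic map is $C^1$ on each.
\item A semialgebraic subset of a piece with empty interior has smaller dimension, and hence zero volume. Semialgebraic maps do not increase dimension.
\item The number of isolated points of a member of a semialgebraic family is bounded uniformly over the family.
\end{itemize}
By the last fact, $|\cL|$ is bounded by a number that depends only on the pieces and on $p$.

\begin{lemma}\label{lem:strat}
A semialgebraic set $\cV$ has a finite partition into pieces $\cM$ such that $\sep(T_V\cM)\le r(\cV)$ for all $V\in\cM$.
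\end{lemma}

\begin{proof}
Use induction on the dimension, starting from any partition into pieces. In a piece $\cM$, the points with $\sep(T_V\cM)\le r(\cV)$ form an open semialgebraic set. This set is dense, because every nonempty open semialgebraic subset of $\cM$ is itself a piece of $\cV$. So it is a piece whose complement in $\cM$ has smaller dimension. The complement has probing number at most $r(\cV)$, and the induction applies to it.
\end{proof}

\paragraph{Part 1.}
Split $X$ into halves $X_1,X_2$ in the same way as $Y$, and let $\cM$ be the piece containing $V$. The space $\cT=V^\T T_V\cM$ consists of skew-symmetric matrices and has $\sep(\cT)\le r$. Let $\Omega$ be the zero set of $X_1$. The map $W\mapsto(W^\T Y_1)_\Omega$ on $\cM$ vanishes at $V$, and its derivative there is
\[
VA\mapsto-(AX_1)_\Omega\qquad(A\in\cT).
\]
By Theorem~\ref{thm:rigid}, with $C_0$ enlarged, the derivative is injective with probability at least $1-\delta/2$. In that case $V$ is an isolated zero, so $V\in\cL$.

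Now let $S_j$ denote the column supports of $X_2$. Except with probability $n^2e^{-\theta(1-\theta)\lfloor p/2\rfloor}\le\delta/2$,
\begin{equation}\label{eq:pairs}
\text{for all }a\ne b\text{ there is }j\text{ with }a\notin S_j\text{ and }b\in S_j .
\end{equation}
Condition on $Y_1$ and on these supports. Let $W\in\cL$ and $Q=W^\T V$, so that $W^\T Y_2=QX_2$. Almost surely, $(QX_2)_{ij}\ne0$ whenever row $i$ of $Q$ has a nonzero entry in $S_j$.

Since $Q$ is invertible, there is a permutation $\pi$ with $Q_{i,\pi(i)}\ne0$ for all $i$. The positions $(i,j)$ with $\pi(i)\in S_j$ supply $\|X_2\|_0$ nonzero entries of $QX_2$. If $Q$ has a further nonzero entry $Q_{il}$, then \eqref{eq:pairs} with $a=\pi(i)$ and $b=l$ supplies one more.

The list is finite and contains $V$, which attains $\|X_2\|_0$. So for every minimizer, $Q$ has exactly one nonzero entry in each row and column. As $Q$ is orthogonal, it is a signed permutation.

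\paragraph{Part 2.}
Choose a piece $\cM\subseteq\cV$ with $\sep(T_V\cM)>p$ at every point, and fix $X$. The derivative of $V\mapsto VX$ is nowhere injective on $\cM$. Its rank is locally constant outside a set of zero volume. By the constant rank theorem, the fibres are there, in suitable local coordinates, parallel slices of positive dimension.

The estimator is constant on each fibre. So the Borel set of $V$ on which it succeeds meets each fibre in at most $2^nn!$ points, and by Fubini's theorem this set has zero volume. Integrating over $X$ shows that the success probability is zero for almost every $V\in\cM$.

\paragraph{Part 3.}
Let $G_1$ be the first $r$ columns of $G$. For each piece $\cM$ of Lemma~\ref{lem:strat}, list the isolated points of $\{W\in\cM:WG_1=VG_1\}$. The list is finite, and almost surely it contains $V$. The last column of $G$ is independent of the list, so almost surely it distinguishes $V$ from all other members.\qed

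\subsection{Proof of Theorem~\ref{thm:noise}}

Work on the two events used in part 1 above, which together have probability at least $1-\delta$. Choose $\dim\cM$ zero positions of $X_1$ on which the derivative is invertible. By the implicit function theorem, there is a finite $H=H(X_1)\ge1$ with the following property. If $\sigma\|N\|_F\le1/H$, the corresponding noisy equations have an isolated solution $W_*\in\cM$ with $\|W_*-V\|_F\le H\sigma\|N\|_F$. Then $W_*\in\cL$, and
\[
\|W_*^\T Y_2-X_2\|_F\le(H\|X_2\|_F+1)\,\sigma\|N\|_F .
\]
The variables $H$, $\|X_2\|_F$ and $\|N\|_F$ are finite and do not depend on $\sigma$. Take $\kappa$ large and $\tau_0$ small. Outside an event of probability $\delta/2$, the solution $W_*$ then exists and the right side above is at most $\tau$. In particular, $\sigma\|N\|_F\le\tau$, and $W_*^\T Y_2$ has at most $\|X_2\|_0$ entries of modulus greater than $\tau$.

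Next condition on $X_1$, $N$ and the support of $X_2$. Let $W\in\cL$ be at distance more than $\kappa\tau$ from every $V\Pi$, and put $Q=W^\T V$. The matrix $(Q_{il}^2)$ is doubly stochastic, so it is a convex combination of at most $n^2$ permutation matrices. Hence there is a permutation $\pi$ with $|Q_{i,\pi(i)}|\ge1/n$ for all $i$.

Since $(1-|Q_{i,\pi(i)}|)^2\le\sum_{l\ne\pi(i)}Q_{il}^2$, the distance from $Q$ to the signed permutations is at most $2n\max_{i,\,l\ne\pi(i)}|Q_{il}|$. So some entry with $l\ne\pi(i)$ has $|Q_{il}|\ge\kappa\tau/(2n)$.

Let $b$ bound the densities of the $Z_{ij}$. Consider the $\|X_2\|_0+1$ entries of $QX_2$ identified in part 1. The first $\|X_2\|_0$ have densities at most $bn$, and the last has density at most $2bn/(\kappa\tau)$. The probability that one of them has modulus at most $2\tau$ is therefore at most
\[
4bn^2p\,\tau_0+8bn/\kappa .
\]
Since $|\cL|$ is bounded, we can choose $\kappa$ and $\tau_0$ so that the sum over $\cL$ is at most $\delta/2$. Outside these events, $W^\T Y_2$ has more than $\|X_2\|_0$ entries of modulus greater than $\tau$ for every such $W$. So none of them is selected.\qed

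\subsection{Proof of Theorem~\ref{thm:inv}}

Fix $n^2$ distinct vectors $y_a=(1,t_a,\dots,t_a^{n-1})^\T$, and put $\cV_a=\{W\in\cV:W\mathbf 1=y_a\}$. Each row of $V^{-1}$ annihilates at most $n-1$ of these vectors. So for some $a$, the matrix $D=\operatorname{diag}(V^{-1}y_a)$ is invertible, and $VD\in\cV_a$. Replacing $(V,X)$ by $(VD,D^{-1}X)$ preserves both $Y$ and the model \eqref{eq:model}. We may therefore assume that $V\in\cV_a$.

Run Algorithm~\ref{alg} on the pieces of all the sets $\cV_a$ given by Lemma~\ref{lem:strat}, with inverses in place of transposes. If $\cM$ is the piece containing $V$, then $\cT=V^{-1}T_V\cM$ has $\sep(\cT)\le r(\cV_a)\le r$, and all its members satisfy $A\mathbf 1=0$. The derivative of $W\mapsto W^{-1}Y_1$ at $V$ is again $VA\mapsto-AX_1$. So the proof of Theorem~\ref{thm:main}, part 1, applies, and it shows that $\hat V^{-1}V$ has exactly one nonzero entry in each row and column.

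For the lower bound, apply the proof of part 2 to the map $V\mapsto V[X,\mathbf 1]$, which uses $p+1<r$ vectors. Given the estimate and the permutation, the vector $V\mathbf 1$ determines the scaling. So each fibre contains at most $n!$ successes.\qed

\subsection{Proof of Corollary~\ref{cor}}

Note first that the skew-symmetric matrices on $k$ coordinates have $\sep\ge k-1$. Indeed, any $k-2$ vectors are orthogonal to a plane in $\R^k$, and the generator of rotations of that plane annihilates them. So a family containing a coset of $SO(k)$ has $r\ge k-1$.

\paragraph{(a)}
Let $\cK\ne0$ be a space of skew-symmetric matrices. Let $v$ attain $h(\cK)$, and put $\cK'=\{A\in\cK:Av=0\}$. By Lemma~\ref{lem:pencil} and skew-symmetry, $\cK'x\subseteq\cK v\cap x^\perp$ for all $x$. Taking $x$ generic gives $h(\cK')\le h(\cK)-1$.

Repeat this step until the space is zero. The successive drops in dimension are distinct positive integers with sum $\dim\cK$. So the number $s$ of steps satisfies $s(s+1)/2\le\dim\cK$, and $\sep(\cK)\le s$. Apply this to $\cK=V^\T T_V\cM$, which has dimension at most $d$.

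\paragraph{(b)}
The family has dimension at most $g$, which gives the upper bound. By Givens QR factorization, it contains $SO(k)$ whenever $\binom k2\le g$, which gives the lower bound.

\paragraph{(c)}
Any piece has a nonempty open subset on which $\rank(W-I)$ equals a constant $k\le m$. The case $k=0$ is trivial. Otherwise, fix $V$ in this subset and $G\in\R^{n\times k}$ such that $(V-I)G$ has rank $k$.

For nearby $W$ in the piece, let $B=(W-I)G$ and $\Gamma=BB^+$, where $+$ denotes the pseudoinverse. Then $\Gamma$ is the orthogonal projection onto the range of $W-I$. Since $W-I$ is normal, $W-I=(W-I)\Gamma$. It follows that $\Gamma G$ has rank $k$ and
\[
W=I+B(\Gamma G)^+ .
\]
This is a smooth left inverse of $W\mapsto WG$, so $\sep(T_V\cM)\le k\le m$.

Conversely, every element of $O(m+1)$ is a product of at most $m+1$ reflections. Those with determinant $(-1)^m$ need at most $m$, by parity. So the family contains a coset of $SO(m+1)$, and $r\ge m$.

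\paragraph{(d)}
The vector $\mathbf 1$ separates every tangent space, so $r=1$. Draw the angles independently and uniformly. If both rows of some pair vanish in $X$, then $Y$ carries no information about the angle of that pair, and recovery fails almost surely. This happens with probability
\[
1-\big(1-(1-\theta)^{2p}\big)^{\lfloor n/2\rfloor},
\]
which tends to one if $p\le c\log n$ for a small enough $c=c(\theta)>0$.

\paragraph{(e)}
The family contains a copy of $SO(\Delta+1)$ and also the family in (d), as one sees from the matrices $V\operatorname{diag}(1,\dots,n)V^\T$. This gives the lower bound. For the upper bound we show that $r=O(\Delta\log(2\Delta))$.

On a nonempty open subset of any piece, we can select a matrix $L=V\Lambda V^\T$ as in the statement so that it is $C^1$ in $V$ and has a fixed graph. Fix a point of this subset. Let $\mathcal S$ be the space of symmetric matrices supported on this graph and the diagonal, and let $\mathcal D$ be the space of matrices that are diagonal in the basis $V$.

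For a tangent vector $\dot V$, the matrix $A=\dot VV^\T$ is skew-symmetric, and $\dot L=[A,L]+V\dot\Lambda V^\T$. So it suffices to bound $\sep(\cT)$ for
\[
\cT=\{A=-A^\T:[A,L]\in\mathcal S+\mathcal D\}.
\]
Because $L$ has simple eigenvalues, both $A\mapsto[A,L]$ and $\Psi(A)=[[A,L],L]$ are injective on $\cT$.

\emph{Step 1: for any subspace $U$, the members of $\cT$ with range in $U$ form a space of dimension at most $\rho\dim U$, where $\rho=2(\Delta+2)$.}

For such $A$, the symmetric matrix $B=[A,L]$ has its range in $U'=U+LU$. Write $B=E+F$ with $E\in\mathcal S$ and $F\in\mathcal D$, both depending linearly on $B$. Choose a set $P$ of $\dim U'$ coordinates on which restriction is injective on $U'$. Choose $x\in\R^P$ that has nonzero inner product with every eigenvector of $L$ not vanishing on $P$.

The linear map $B\mapsto\big((Ee_i)_{i\in P},Bx\big)$ takes values in a space of dimension at most $(\Delta+2)\dim U'$. Suppose that it vanishes at $B$. Then $Ex=0$, and so $Fx=0$. By the choice of $x$, this forces $Fe_i=0$ for all $i\in P$. Thus the columns of $B$ indexed by $P$ vanish, and by symmetry so do its rows indexed by $P$. By the choice of $P$, $B=0$. This proves Step 1.

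\emph{Step 2: bounding the number of vectors.}

For $A\in\cT$, the matrix $\Psi(A)=[E,L]$ is skew-symmetric and supported on pairs at graph distance one or two. This pattern has at most $\Delta^2$ positions in each row and column. Let $\cT^J$ consist of those $A\in\cT$ for which $\Psi(A)$ vanishes outside the rows in $J$. Then $\dim\cT^J\le\Delta^2|J|$.

Choose $v_1,v_2,\dots$ successively so that $v_{j+1}$ attains $h(\cK^{J,j})$ for all $J$, where
\[
\cK^{J,j}=\{A\in\cT^J:Av_1=\dots=Av_j=0\}.
\]
For a given $J$, let $d_j=\dim\cK^{J,j}$, and let $u_j$ be the dimension of the sum of the ranges of the members of $\cK^{J,j}$. Lemma~\ref{lem:pencil} and Step 1 give
\begin{equation}\label{eq:decay}
d_j-d_{j+1}\ge u_{j+1}\ge d_{j+1}/\rho .
\end{equation}

Suppose that $\cK=\cK^{[n],q+1}$ is nonzero, and let $U$ be the sum of the ranges of its members. Take $J$ to be the set of rows on which $\Psi(\cK)$ does not vanish identically. Then $\cK=\cK^{J,q+1}$, so $u_{q+1}=\dim U\ge1$.

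All columns of matrices in $\Psi(\cK)$ lie in $U+LU+L^2U$. So at most $3u_{q+1}$ of these columns span the rest, and $|J|\le3\Delta^2u_{q+1}$. By \eqref{eq:decay},
\[
u_{q+1}\le d_q\le(1+1/\rho)^{-q}d_0\le(1+1/\rho)^{-q}\cdot3\Delta^4u_{q+1}.
\]
Hence $q\le(\rho+1)\log(3\Delta^4)$. It follows that $\sep(\cT)\le2+(2\Delta+5)\log(3\Delta^4)$.

\paragraph{(f)}
Let $V(\varphi)$ be the butterfly with angle vector $\varphi$, which has $d=n\ell/2$ entries. The derivative at $\varphi=0$ is an isomorphism onto the skew-symmetric matrices supported on the edges of the hypercube. Each row of such a matrix has $\ell$ free positions, so an $n\times\ell$ Vandermonde matrix $G$ with distinct nodes separates this space. By analyticity, $\varphi\mapsto V(\varphi)G$ is an immersion at almost every $\varphi$.

The preimages of the pieces used by the algorithm are semialgebraic subsets of the torus of angles. So almost every $\varphi$ is interior to the preimage of one piece $\cM$. For almost every $\varphi$, this piece therefore has dimension $d$, and $\sep(T_{V(\varphi)}\cM)\le\ell$. The proof of Theorem~\ref{thm:main}, part 1, uses $r$ only as a bound on this quantity, so $O(\ell+\log n)=O(\log n)$ samples suffice.

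If $p<\ell/2$, then $np<d$, so $V\mapsto VX$ is nowhere an immersion on a piece of dimension $d$. The proof of part 2 then shows that every estimator fails for almost every $\varphi$.\qed

\end{document}
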